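# The Shape of Subdomains in Non-overlapping Domain Decomposition for Dual Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-overlapping methods of Hintermüller and Langer for the box-constrained pre-dual total variation problem converge on every fixed pixel grid. We ask whether the subdomains can be shaped so that the methods also converge in function space, and answer this on the unit cube. In dimension two no non-trivial measurable partition has this property. In dimension three and higher some partitions do, and they can be obtained from any decomposition into boxes by changes in an arbitrarily thin layer. For bounded data of bounded variation the convergence then has an algebraic rate. On pixel grids, no non-degenerate sequence of partitions into a fixed number of subdomains gives resolution independent iteration counts for all images and tolerances. However, for two subdomains a sawtooth interface makes the counts grow as slowly as one wishes.

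**Keywords** Domain decomposition · Total variation · Pre-dual · Convergence analysis · Resolution independence · Convex integration

## 1 Introduction

Let $\Omega=(0,1)^d$ with $d\ge2$, let $f\in L^2(\Omega)$ be an observed image, and let $\alpha>0$. The anisotropic version of the denoising model of Rudin, Osher and Fatemi [17] reads

$$\min\ \tfrac12\|u-f\|_{L^2(\Omega)}^2+\alpha\int_\Omega|Du|_1\quad\text{over }u\in BV(\Omega)\cap L^2(\Omega).\tag{1}$$

Its minimizer is $u^*=f+\operatorname{div}p^*$, where $p^*$ is any solution of the pre-dual problem [11]

$$\min\ J(p):=\tfrac12\|\operatorname{div}p+f\|_{L^2(\Omega)}^2\quad\text{over }p\in H_0(\operatorname{div},\Omega),\quad-\alpha\mathbf 1\le p\le\alpha\mathbf 1.\tag{2}$$

Decomposition methods applied directly to the primal problem may miss its minimizer [13]. Hintermüller and Langer [12] therefore split $\Omega$ into disjoint subdomains and minimize $J$, sequentially or in parallel, over the fields that vanish outside one subdomain. They prove convergence for the discretized problem. Lee and Park [14] later obtained an $O(1/k)$ energy estimate for the discrete parallel method, and an accelerated variant, with constants that depend on the length of the interfaces. In function space, convergence is known for overlapping decompositions [3, 10], and the estimates for overlapping methods degenerate as the overlap vanishes [16]. Other non-overlapping schemes change the iteration by introducing interface problems [15].

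In [12] the subdomains are rectangles, and it is remarked that their shape is immaterial. This is true for convergence on a fixed grid. The algorithms also make sense in $H_0(\operatorname{div},\Omega)$, for any measurable partition. For rectangles they fail there, because no flux can cross an interface. We ask whether this failure is due to the absence of overlap or only to the shape of the subdomains. To our knowledge the question has not been considered.

The answer depends on the dimension. For $d=2$ every non-trivial partition fails, and for small $\alpha$ it does so on one of the two images $x_1\pm x_2$ (Theorem 1). For $d\ge3$ there are partitions for which both algorithms converge for all data and initializations (Theorem 2). Equivalently, the total variation is *additive* over these partitions, in the sense of Proposition 2. The subdomains are only measurable, and some of them necessarily have a boundary of positive volume.

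The shape also matters on grids of mesh size $h$. A straight interface can require of the order of $1/h$ iterations. If two subdomains meet along a sawtooth whose teeth are $L$ pixels wide, the unmodified algorithms need $O(L^2)$ iterations, uniformly in $h\le L^{-2}$, once $L$ exceeds a threshold depending on the data and the tolerance (Theorem 4). Thus the count can grow arbitrarily slowly with the resolution. Theorem 3 shows that, for non-degenerate partitions, it cannot stay bounded for all images and tolerances. Throughout, subproblems are solved exactly, and we do not optimize constants or exponents.

The mechanism behind Theorem 2 is that the divergence of a bounded field need not vanish almost everywhere on the zero set of the field. This non-locality is known and occurs already in the plane [1, 2]. The closest construction we know is that of Crippa, Gusev, Spirito and Wiedemann [4], who use convex integration to produce absolutely continuous chain rule defects in three dimensions. We also use convex integration, with localized plane waves as in [6] and disjoint pipe flows in the spirit of the Mikado flows of [5]. The new difficulty is that one partition has to serve a dense family of fields simultaneously, with no loss in the bound $\alpha$.

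Section 2 fixes the notation. Section 3 treats the algorithms in function space, and Section 4 deals with pixel partitions.

## 2 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$. For $v=(v^1,\dots,v^d)\in\mathbb R^d$, $|v|$ is the maximum norm and $|v|_1$ the $\ell^1$-norm. Distances are Euclidean, and $X^r$ is the open $r$-neighborhood of a set $X$. The coordinate vectors are $n_1,\dots,n_d$, and $\mathcal E:=\{-1,1\}^d$.

Let $K$ be the feasible set of (2) and $J^*:=J(p^*)$. By the optimality of $p^*$,

$$\tfrac12\|f+\operatorname{div}p-u^*\|^2\le J(p)-J^*\quad\text{for all }p\in K.\tag{3}$$

A *partition* consists of $D\ge2$ disjoint measurable sets $\Omega_1,\dots,\Omega_D$ with union $\Omega$ and indicator functions $\chi_i$. It is *trivial* if one of the sets has full measure. We put

$$K_i:=\{p\in K: p=0\text{ a.e. in }\Omega\setminus\Omega_i\}.$$

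Then $K_1+\dots+K_D\subset K$. The sets $\operatorname{div}K_i$ and $\operatorname{div}K$ are convex, and closed in $L^2(\Omega)$ by weak compactness. Hence all subproblems below have solutions. The letter $C$ denotes constants that may change from line to line.

## 3 Non-overlapping Domain Decomposition in Function Space

For $D$ subdomains the two methods of [12] take the following form. Both start from $p_i^{(0)}\in K_i$, and we set $p^{(k)}:=\sum_ip_i^{(k)}$ and $u^{(k)}:=f+\operatorname{div}p^{(k)}$.

**Algorithm 1 (sequential)** For $k=0,1,\dots$ and $i=1,\dots,D$, choose

$$p_i^{(k+1)}\in\arg\min_{p\in K_i}J\Big(\sum_{j<i}p_j^{(k+1)}+p+\sum_{j>i}p_j^{(k)}\Big).$$

**Algorithm 2 (parallel)** For $k=0,1,\dots$ and $i=1,\dots,D$, choose

$$\hat p_i\in\arg\min_{p\in K_i}J\Big(p+\sum_{j\ne i}p_j^{(k)}\Big),\qquad p_i^{(k+1)}:=p_i^{(k)}+\tfrac1D\big(\hat p_i-p_i^{(k)}\big).$$

We call a partition *convergent* if $u^{(k)}\to u^*$ in $L^2(\Omega)$ for both algorithms, all $f$ and $\alpha$, and all initializations.

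We cannot assume that $p^*$ splits, so we compare the iterates with an arbitrary splittable field. The bookkeeping in the next proof follows the analysis of greedy algorithms, cf. [7].

**Proposition 1** *Let $M>0$ with $M\ge\|u^{(0)}\|$, let $q_i\in K_i$, and put $q:=\sum_iq_i$, $R^2:=\sum_i\|\operatorname{div}(q_i-p_i^{(0)})\|^2$ and $\kappa:=8D^3+2$. For both algorithms, $J(p^{(k)})$ is non-increasing, and for $k\ge1$*

$$\|\operatorname{div}(p_i^{(k)}-p_i^{(0)})\|\le M\sqrt{Dk},\qquad J(p^{(k)})\le J(q)+M^2\Big(\frac{D^3(1+R/M)^2}{k}\Big)^{1/\kappa}.\tag{4}$$

*Proof* Put $x_i^k:=\operatorname{div}p_i^{(k)}$ and $y_i:=\operatorname{div}q_i$. Let $\hat x_i$ be the divergence of the $i$-th local solution in iteration $k$, and let $w_i$ be the corresponding residual, so that the subproblem has value $\frac12\|w_i\|^2$. Set $\Delta_k^2:=\sum_i\|\hat x_i-x_i^k\|^2$. In both algorithms,

$$\langle w_i,z-\hat x_i\rangle\ge0\quad\text{for all }z\in\operatorname{div}K_i,\qquad\|w_i-u^{(k)}\|\le\sqrt D\,\Delta_k.$$

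The choice $z=x_i^k$ shows that the $i$-th subproblem lowers $J$ by at least $\frac12\|\hat x_i-x_i^k\|^2$. In Algorithm 2 we have $u^{(k+1)}=\frac1D\sum_iw_i$ and use convexity. In either case $E_k:=J(p^{(k)})-J(q)$ satisfies

$$E_k-E_{k+1}\ge\frac{\Delta_k^2}{2D},\qquad\sum_k\Delta_k^2\le DM^2.$$

The first estimate in (4) follows by the Cauchy–Schwarz inequality.

Let $S_k:=M+R+\Delta_0+\dots+\Delta_k$ and $S_{-1}:=M+R$. Convexity and the choice $z=y_i$ give

$$E_k\le\sum_i\langle u^{(k)},x_i^k-y_i\rangle\le\sum_i\langle u^{(k)},x_i^k-\hat x_i\rangle+\sum_i\langle u^{(k)}-w_i,\hat x_i-y_i\rangle\le D\Delta_kS_k.$$

Suppose that $E_n>0$. For $k<n$ we obtain $\log(E_k/E_{k+1})\ge\Delta_k/(2D^2S_k)$. Since $\Delta_k\le\sqrt DM$, we have $S_k\le2DS_{k-1}$, and thus $\log(S_k/S_{k-1})\le2D\Delta_k/S_k$. Summing over $k<n$ and using $E_0\le M^2$ yields

$$S_{n-1}\le(M+R)(M^2/E_n)^{4D^3}.$$

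Finally, $\Delta_k\ge E_n/(DS_{n-1})$ for $k<n$, so $nE_n^2\le D^3M^2S_{n-1}^2$. Inserting the bound on $S_{n-1}$ gives (4). ∎

**Proposition 2** *The following are equivalent.*

1. *The partition is convergent.*
2. *The set $\operatorname{div}(K_1+\dots+K_D)$ is dense in $\operatorname{div}K$ (for one, and hence every, $\alpha$).*
3. *For every $u\in L^2(\Omega)$ we have $\sum_i\sup_{p\in K_i}\langle u,\operatorname{div}p\rangle=\sup_{p\in K}\langle u,\operatorname{div}p\rangle$.*

*Proof* Statement 2 implies statement 1 by (3) and (4). Conversely, for $p\in K$ take $f=-\operatorname{div}p$. Then $u^*=0$, and statement 1 gives $\operatorname{div}p^{(k)}\to\operatorname{div}p$. Statements 2 and 3 are equivalent because a closed convex set is determined by its support function. ∎

The right-hand side in statement 3 is $\alpha\int_\Omega|Du|_1$, so this statement expresses additivity of the total variation.

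*Remark 1* Suppose that all $\partial\Omega_i$ are null sets. For $p\in K_i$ we then have $\operatorname{div}p=0$ a.e. outside $\Omega_i$. Hence $\int_{\Omega_j}\operatorname{div}p=0$ for every $j$ and every $p\in K_1+\dots+K_D$. If the partition is convergent, this extends to all $p\in K$, so $\nabla\chi_j=0$ and the partition is trivial.

### 3.1 The Plane

Our test images are linear ramps, which we need later in every dimension. For $0<\alpha<1/8$ put $\ell:=\sqrt{2\alpha}$ and $Q:=(\ell,1-\ell)^d$.

**Lemma 1** *Let $e\in\mathcal E$ and $f(x)=e\cdot x$. Then (2) has a solution $p^*$ with $p^*=\alpha e$ in $Q$, and*

$$\int_Q|p-\alpha e|_1\,dx+\tfrac12\|\operatorname{div}(p-p^*)\|^2\le J(p)-J^*\quad\text{for all }p\in K.\tag{5}$$

*Proof* Let $U(t)$ be the projection of $t$ onto $[\ell,1-\ell]$, and put $\pi(t):=\int_0^t(U(s)-s)\,ds$. Then $0\le\pi\le\alpha$, $\pi(0)=\pi(1)=0$, and $\pi=\alpha$ on $[\ell,1-\ell]$. The field $p^*:=(e^m\pi(x_m))_m$ lies in $K$, and $f+\operatorname{div}p^*=\sum_me^mU(x_m)$. Expanding the square and integrating by parts, we get

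$$J(p)-J(p^*)=\sum_m\int_{\{\ell<x_m<1-\ell\}}(\alpha-e^mp^m)\,dx+\tfrac12\|\operatorname{div}(p-p^*)\|^2.$$

All integrands are non-negative, which proves both claims. ∎

The next lemma shows that two transversal fields restore the locality of the divergence.

**Lemma 2** *Let $d=2$, and let $p,q^+,q^-$ be bounded fields on $\Omega$ with divergences in $L^2(\Omega)$ and $|p|\,|q^\pm|=0$ a.e. Then $\operatorname{div}p=0$ a.e. on $\{\det(q^+,q^-)\ne0\}$.*

*Proof* Let $w^\pm\in H^1(\Omega)^2$ be the gradient of the Newtonian potential of $\operatorname{div}q^\pm$. Almost every point $x_0$ with $\det(q^+,q^-)(x_0)\ne0$ is a Lebesgue point of $q^\pm$, $p$ and $\operatorname{div}p$ with $p(x_0)=0$. Moreover, functions in $W^{1,4/3}$ are $L^4$-differentiable a.e. [8, Sect. 6.1], so we may also assume that

$$\Big(r^{-2}\int_{B_r(x_0)}|w^\pm-w^\pm(x_0)|^4\Big)^{1/4}=O(r).\tag{6}$$

Fix such a point. The fields $q^\pm-w^\pm+w^\pm(x_0)$ are divergence-free. Hence there is $H=(H^+,H^-)\in W^{1,4}(\Omega)^2$ with

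$$H(x_0)=0,\qquad\nabla H^\pm=\big(q^\pm-w^\pm+w^\pm(x_0)\big)^\perp.$$

Let $A$ be the invertible matrix with rows $q^\pm(x_0)^\perp$. The gradients of $H_r(y):=H(x_0+ry)/r$ converge to $A$ in $L^4(B_1)$. By Morrey's inequality, $H_r(y)\to Ay$ uniformly on $\overline{B_1}$.

Choose $0\le\psi\in C_c^\infty(\mathbb R^2)$ with $\psi(0)>0$ and with support disjoint from $A(\partial B_1)$. For small $r$ the function $\psi(H/r)$ vanishes on $\partial B_r(x_0)$. We integrate by parts and use $(q^\pm)^\perp\cdot p=0$ to obtain

$$\Big|r^{-2}\int_{B_r(x_0)}\psi(H/r)\operatorname{div}p\Big|\le Cr^{-3}\sum_\pm\int_{B_r(x_0)}|w^\pm-w^\pm(x_0)|\,|p|.$$

By (6), the right-hand side is at most $C\big(r^{-2}\int_{B_r(x_0)}|p|^2\big)^{1/2}$, which tends to $0$. The left-hand side tends to $|\operatorname{div}p(x_0)|\int_{B_1}\psi(Ay)\,dy$. Hence $\operatorname{div}p(x_0)=0$. ∎

**Theorem 1** *Let $d=2$ and $0<\alpha<1/8$. Suppose that, for each of the images $f=x_1\pm x_2$, the infimum of $J$ over $K_1+\dots+K_D$ equals $J^*$. Then one subdomain contains $Q$ up to a null set. In particular, only trivial partitions of the square are convergent.*

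*Proof* Put $e^\pm:=(1,\pm1)$, and let $p^{k,\pm}=\sum_ip_i^{k,\pm}$ be minimizing sequences with $p_i^{k,\pm}\in K_i$. By (5),

$$p_i^{k,\pm}=\chi_ip^{k,\pm}\to\alpha\chi_ie^\pm\ \text{ in }L^1(Q),\qquad\operatorname{div}p^{k,\pm}\to0\ \text{ in }L^2(Q).$$

Along a subsequence the first convergence holds a.e. So almost every point of $Q\cap\Omega_j$ satisfies $\det(p_j^{k,+},p_j^{k,-})\ne0$ for some $k$. By Lemma 2, every $p\in K_i$ with $i\neq j$ has $\operatorname{div}p=0$ a.e. on $Q\cap\Omega_j$.

It follows that $\operatorname{div}p_i^{k,\pm}=\chi_i\operatorname{div}p^{k,\pm}$ in $Q$. In the limit we get $e^\pm\cdot\nabla\chi_i=0$ in the sense of distributions in $Q$. Hence each $\chi_i$ is constant a.e. in $Q$. The last assertion follows by letting $\alpha\to0$. ∎

### 3.2 Three and More Dimensions

Let $d\ge3$, and let $A_1,\dots,A_D\subset\overline\Omega$ be non-empty, pairwise disjoint compact sets. We construct a convergent partition with $A_i\cap\Omega\subset\Omega_i$. The idea is to split each constant field $e\in\mathcal E$ approximately into $D$ fields with bounded divergences, and to drive the overlap of all these fields to zero at once.

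A *system* is a tuple $P=(p_1,\dots,p_D)$ of smooth fields on $\mathbb R^d$ with bounded divergences and $\sum_i\operatorname{div}p_i=0$. A finite family $\mathcal P$ of systems is *$(\eta,\Lambda)$-separated* if the following hold.

- (S1) For each $x$ there is at most one index $i$ such that $|p_i(x)|>\eta$ for some $P\in\mathcal P$.
- (S2) $p_i=0$ on $A_j^{1/\Lambda}$ for all $j\ne i$ and $P\in\mathcal P$.
- (S3) All fields have Lipschitz constant at most $\Lambda$.

**Lemma 3** *There are constants $b\ge2$, $C$ and $\eta_*>0$, depending only on $d$ and $D$, with the following property. Let $1/\Lambda\le\eta\le\eta_*$, $\delta:=\eta^{1/d}$ and $e\in\mathcal E$, and assume $\operatorname{dist}(A_i,A_j)\ge1/\Lambda$ for $i\ne j$. Let $\mathcal P$ be an $(\eta,\Lambda)$-separated family whose fields are bounded by $2$. Then there is a $(1/\Lambda,\Lambda^b)$-separated family, consisting of one system $(p_i')$ for each $(p_i)\in\mathcal P$ and one new system $(q_i')$, such that*

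$$\|p_i'\|_\infty\le\|p_i\|_\infty+C\delta,\qquad\|p_i'-p_i\|_{L^1(\Omega)}\le C\delta,\qquad\|\operatorname{div}p_i'\|_\infty\le\|\operatorname{div}p_i\|_\infty,\tag{7}$$

$$\|q_i'\|_\infty\le1+C\delta,\qquad\Big\|\sum_iq_i'-e\Big\|_{L^1(\Omega)}\le C\delta,\qquad\|\operatorname{div}q_i'\|_\infty\le C\Lambda^2.\tag{8}$$

*Proof* We write every field as the sum of a main part $v_i$ and a small part $s_i$, and then send the small parts through disjoint pipes.

*Step 1: The given systems.* Put

$$F_i:=A_i\cup\{x:|p_i(x)|\ge2\eta\text{ for some }P\in\mathcal P\}.$$

For $j\neq i$, (S1) and (S2) give $|p_i|\le\eta$ on $F_j$. With (S3) we obtain $\operatorname{dist}(F_i,F_j)\ge\eta/\Lambda\ge10r$, where $r:=\Lambda^{-2}/10$.

Choose smooth $\zeta_i,\theta_i:\mathbb R^d\to[0,1]$, with $k$-th derivatives of order $r^{-k}$, such that

$$\zeta_i=1\text{ on }F_i,\qquad\zeta_i=0\text{ outside }F_i^r,\qquad\theta_i=1\text{ on }F_i^r,\qquad\sum_i\theta_i=1.$$

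For instance, take cut-off functions $\theta_2,\dots,\theta_D$ supported in $F_2^{3r},\dots,F_D^{3r}$ and define $\theta_1$ by the last identity.

Let $\tilde p_i$ be the mollification of $p_i$ at scale $r$. Then $(\tilde p_i)$ is a system, $|\tilde p_i-p_i|\le\Lambda r\le\eta$, and neither $\|p_i\|_\infty$ nor $\|\operatorname{div}p_i\|_\infty$ has increased. Put $v_i:=\zeta_i\tilde p_i$ and $s_i:=\tilde p_i-v_i$. Then $|s_i|\le3\eta$.

*Step 2: The new system.* Let $\beta$ be smooth and non-decreasing, with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$. With $\Theta_0:=0$ and $\Theta_i:=\theta_1+\dots+\theta_i$, define

$$g_i(x,t):=\beta\Big(\frac{t-\Theta_{i-1}(x)}\eta\Big)\,\beta\Big(\frac{\Theta_i(x)-t}\eta\Big),\qquad0\le t\le1,$$

and extend periodically in $t$. These functions are smooth, $g_ig_j=0$ for $i\neq j$, and $g_i(x,\cdot)=0$ wherever $\theta_i(x)=0$. The mean $\bar g_i(x)$ over $t$ satisfies $0\le\theta_i-\bar g_i\le4\eta$.

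Let $\nu$ be a Euclidean unit vector orthogonal to $e$, let $\mu:=\Lambda^4$, and set

$$\Psi_i(x):=\frac1\mu\int_0^{\mu\nu\cdot x}\big(g_i(x,t)-\bar g_i(x)\big)\,dt,\qquad q_i:=\theta_ie+(\nu\cdot\nabla\Psi_i)\,e-(e\cdot\nabla\Psi_i)\,\nu.$$

Then $\operatorname{div}q_i=e\cdot\nabla\theta_i$. So $(q_i)$ is a system with $\|\operatorname{div}q_i\|_\infty\le C\Lambda^2$. Since $|\nabla_xg_i|\le C\Lambda^3$ and the integrand has mean zero over each period,

$$|\Psi_i|\le1/\mu,\qquad\nabla\Psi_i=\big(g_i(x,\mu\nu\cdot x)-\bar g_i(x)\big)\nu+O(\eta).\tag{9}$$

Hence $q_i=v_i+s_i$ with $v_i:=g_i(x,\mu\nu\cdot x)\,e$ and $|s_i|\le C\eta$.

By (9) and the divergence theorem, $\int_\Omega(g_i(x,\mu\nu\cdot x)-\bar g_i)\,dx=O(\eta)$. The non-negative function $1-\sum_ig_i(x,\mu\nu\cdot x)$ therefore has integral $O(\eta)$ over $\Omega$. This gives $\|\sum_iq_i-e\|_{L^1(\Omega)}\le C\eta$.

Taken together, the decompositions of Steps 1 and 2 have three properties.

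- (a) At each point there is at most one index $i$ for which some system has $v_i\ne0$. Indeed, the sets $F_i^r$ are disjoint, $\theta_j=0$ on $F_i^r$, and $g_ig_j=0$ for $j\ne i$.
- (b) $v_i=s_i=0$ on $A_j^r$ for $j\ne i$, and $|s_i|\le C\eta$ everywhere.
- (c) The derivatives of $v_i$ and $s_i$ up to order two are bounded by $\Lambda^{b_0}$, with $b_0=b_0(d,D)$. Indeed, $1/r$, $1/\eta$ and $\mu$ are bounded by powers of $\Lambda$, and $\Lambda\ge1/\eta_*$ absorbs constants.

*Step 3: Pipes.* Choose smooth, $1$-periodic functions $\sigma_0,\dots,\sigma_D\ge0$ with mean $1$ and pairwise disjoint supports, such that

$$\sigma_0\le1+C\delta,\qquad\sigma_i\le C/\delta,\qquad|\sigma_i'|\le C/\delta^2.$$

To do so, place $\sigma_1,\dots,\sigma_D$ in disjoint subintervals of $(0,\delta)$, and let $\sigma_0$ vanish on $[0,\delta]$ and take its maximum on $[2\delta,1-\delta]$.

Put $\lambda:=\lceil\Lambda^{b_0+3}\rceil$. For $0\le i\le D$, let $M_i(x)$ be the diagonal matrix with $m$-th entry $\prod_{j\ne m}\sigma_i(\lambda x_j)$. If $M_i(x)\ne0$, then at least $d-1$ of the $d$ numbers $\lambda x_j$ lie in the support of $\sigma_i$. Since $2(d-1)>d$, we conclude:

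- (d) At each point at most one of the matrices $M_0,\dots,M_D$ is non-zero.

This is the only place where $d\ge3$ is needed.

Let $\tilde\sigma_i(t):=\int_0^t(\sigma_i-1)$, so that $|\tilde\sigma_i|\le1$. For a smooth field $w$ define

$$\Phi_{mj}:=\frac{\tilde\sigma_i(\lambda x_j)}\lambda\Big(\prod_{l<j,\ l\ne m}\sigma_i(\lambda x_l)\Big)w^m,\qquad T_iw:=w+\sum_{m\ne j}\big(\partial_j\Phi_{mj}\,n_m-\partial_m\Phi_{mj}\,n_j\big).$$

Then $\operatorname{div}T_iw=\operatorname{div}w$, and $T_iw$ vanishes on every open set on which $w$ does. The coefficient of $w^m$ in $\Phi_{mj}$ does not depend on $x_m$. The terms in which $\partial_j$ falls on $\tilde\sigma_i$ telescope in $j$, and together with $w$ they add up to $M_iw$. Hence

$$|T_iw-M_iw|\le C\lambda^{-1}\delta^{-d}\|\nabla w\|_\infty.$$

In every system, given or new, we now replace the field $v_i+s_i$ by $T_0v_i+T_is_i$. This defines $p_i'$ and $q_i'$ and leaves all divergences unchanged. By (c) and $\delta^{-d}\le\Lambda$, for small $\eta_*$ we have

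$$|T_0v_i+T_is_i-(M_0v_i+M_is_i)|\le C\Lambda^{-2}\le1/\Lambda.\tag{10}$$

By (a) and (d), at each point $M_0v_i+M_is_i$ is non-zero for at most one index $i$, the same for all systems. Thus (10) gives (S1) with $1/\Lambda$. Properties (b) and (c) give (S2) and (S3) with $\Lambda^b$, for a suitable $b=b(d,D)$.

Finally, $|M_is_i|\le C\delta^{1-d}\eta=C\delta$. The diagonal entries of $M_0$ lie in $[0,1+C\delta]$ and have mean $1$ over $\Omega$, so they are $C\delta$-close to $1$ in $L^1(\Omega)$. Together with (10) and Steps 1 and 2, this proves (7) and (8). ∎

**Proposition 3** *There are a partition with $A_i\cap\Omega\subset\Omega_i$, an exponent $a=a(d,D)\ge1$ and a constant $C$ with the following property. For all $e\in\mathcal E$ and $\varepsilon\in(0,1)$ there are fields $z_1^e,\dots,z_D^e$ on $\Omega$ with $z_i^e=0$ a.e. outside $\Omega_i$ and*

$$|z_i^e|\le1,\qquad\sum_i\operatorname{div}z_i^e=0,\qquad\|\operatorname{div}z_i^e\|_\infty\le C\varepsilon^{-a},\qquad\Big\|\sum_iz_i^e-e\Big\|_{L^1(\Omega)}\le C\varepsilon.$$

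*Proof* For large $\Lambda_0$ put $\Lambda_n:=\Lambda_0^{b^n}$, $\eta_n:=\Lambda_n^{-1/b}$ and $\delta_n:=\eta_n^{1/d}$. Then

$$\eta_{n+1}=1/\Lambda_n,\qquad\delta_{n+1}=\delta_n^b,\qquad\sum_{n\ge m}\delta_n\le2\delta_m.$$

Let $(e_n)$ run periodically through $\mathcal E$. Starting from the empty family, apply Lemma 3 with $(\eta_n,\Lambda_n,e_n)$ for $n=0,1,\dots$. By (7) and (8) all fields stay bounded by $1+2C\delta_0\le2$, so the induction continues.

By (7), the system created at stage $m$ converges in $L^1(\Omega)$ to a tuple $(y_{m,i})_i$. Its distributional divergences in $\Omega$ sum to zero, and

$$|y_{m,i}|\le1+2C\delta_m,\qquad\Big\|\sum_iy_{m,i}-e_m\Big\|_{L^1(\Omega)}\le2CD\delta_m,\qquad\|\operatorname{div}y_{m,i}\|_\infty\le C\delta_m^{-2bd}.$$

Passing to the limit in (S1) and (S2), we get, for $i\ne j$ and all $m,m'$,

$$\min(|y_{m,i}|,|y_{m',j}|)=0\text{ a.e.},\qquad y_{m,i}=0\text{ a.e. on }A_j\cap\Omega.$$

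So the sets $(A_i\cap\Omega)\cup\bigcup_m\{y_{m,i}\ne0\}$ are pairwise disjoint up to null sets. We make them disjoint by removing null sets outside the $A_i$, and add the rest of $\Omega$ to the first one. This is the partition.

Given $e$ and $\varepsilon$, let $m$ be the first index with $e_m=e$ and $\delta_m\le\varepsilon$. Either $m<2^d$, or $\delta_{m-2^d}>\varepsilon$ and hence $\delta_m>\varepsilon^{b^{2^d}}$. The fields $z_i^e:=y_{m,i}/(1+2C\delta_m)$ have the stated properties with $a:=2d\,b^{2^d+1}$. ∎

The following lemma, valid for all $d\ge2$, reduces general fields to constant ones.

**Lemma 4** *Let $p\in K$ and $0<\tau<1/4$. There are non-negative $\varphi_e\in C_c^\infty(\Omega)$, $e\in\mathcal E$, with $\sum_e\varphi_e\le\alpha$ and $|\nabla\varphi_e|\le C\alpha/\tau$, such that $q:=\sum_e\varphi_ee$ satisfies $\|\operatorname{div}(q-p)\|\to0$ as $\tau\to0$. If $\operatorname{div}p\in BV(\Omega)\cap L^\infty(\Omega)$, then $\|\operatorname{div}(q-p)\|=O(\tau^{1/2})$.*

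*Proof* The functions $\psi_e:=\alpha\prod_m\frac12(1+e^mp^m/\alpha)$ are non-negative, with $\sum_e\psi_e=\alpha$ and $\sum_e\psi_ee=p$. Extend them by zero, rescale the variable so that $\Omega$ shrinks to $(\tau,1-\tau)^d$, and mollify at scale $\tau/2$. This defines $\varphi_e$.

Since $p\in H_0(\operatorname{div},\Omega)$, the function $\operatorname{div}q$ arises from the zero extension of $\operatorname{div}p$ by the same operations and multiplication by $(1-2\tau)^{-1}$. Hence it converges to $\operatorname{div}p$ in $L^2$. Under the additional assumption, the difference is $O(\tau)$ in $L^1$ and bounded in $L^\infty$. ∎

**Theorem 2** *Let $d\ge3$, and let $A_1,\dots,A_D\subset\overline\Omega$ be non-empty, pairwise disjoint compact sets. There is a convergent partition with $A_i\cap\Omega\subset\Omega_i$ for all $i$. Moreover, there is $\gamma=\gamma(d,D)>0$ such that, for this partition and $f\in BV(\Omega)\cap L^\infty(\Omega)$, both algorithms satisfy*

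$$\|u^{(k)}-u^*\|\le Ck^{-\gamma},$$

*where $C$ depends on $f$, $\alpha$, the partition and the initialization.*

*Proof* Take the partition of Proposition 3. For small $\varepsilon$, apply Lemma 4 to $p^*$ with $\tau:=\varepsilon^{1/3}$ and set $q_i:=\sum_e\varphi_ez_i^e$. These fields have compact support in $\Omega$, are bounded by $\alpha$, vanish a.e. outside $\Omega_i$, and satisfy $\|\operatorname{div}q_i\|\le C\varepsilon^{-a}$. Thus $q_i\in K_i$. Since $\sum_i\operatorname{div}z_i^e=0$,

$$\Big\|\operatorname{div}\Big(\sum_iq_i-q\Big)\Big\|=\Big\|\sum_e\nabla\varphi_e\cdot\Big(\sum_iz_i^e-e\Big)\Big\|\le C\varepsilon^{1/2}/\tau=C\varepsilon^{1/6}.$$

Proposition 1 now gives

$$J(p^{(k)})-J^*\le C\|\operatorname{div}(q-p^*)\|+C\varepsilon^{1/6}+C(\varepsilon^{-2a}/k)^{1/\kappa}.$$

With $\varepsilon:=k^{-1/(4a)}$ the right-hand side tends to zero, and (3) yields $u^{(k)}\to u^*$.

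If $f\in BV(\Omega)\cap L^\infty(\Omega)$, truncation in (1) shows that $\|u^*\|_\infty\le\|f\|_\infty$. So $\operatorname{div}p^*=u^*-f$ is bounded and of bounded variation, and the first term is also $O(\varepsilon^{1/6})$. The estimate follows with $\gamma:=\min\{1/(48a),1/(4\kappa)\}$. ∎

*Remark 2* If the $A_i$ are slightly shrunken closed copies of given boxes, the partition of Theorem 2 differs from the decomposition into these boxes only in an arbitrarily thin layer.

## 4 Pixel Partitions

Let $d\ge2$ and $h=1/N$, and divide $\Omega$ into $N^d$ pixels. A discrete field assigns to the pixel $x$ the fluxes $p^m(x)$ through its forward faces, that is, the faces shared with $x+hn_m$. Fluxes through $\partial\Omega$ are zero. As in [12],

$$\operatorname{div}p(x)=\frac1h\sum_m\big(p^m(x)-p^m(x-hn_m)\big).$$

We identify a discrete field with the Raviart–Thomas field whose $m$-th component, on each pixel, is affine in $x_m$ and interpolates the two face values. This preserves the divergence and the box constraints. So the discrete feasible set $K^h$ is a subset of $K$, and up to an additive constant $J$ is the discrete energy for the pixel averages of $f$.

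Put $J_h^*:=\min_{K^h}J\ge J^*$. Taking face averages of the smooth fields of Lemma 4 shows that $J_h^*\to J^*$ as $h\to0$.

For a partition into unions of pixels $\Omega_i^h$, let $K_i^h\subset K^h$ consist of the fields whose forward fluxes vanish at all pixels outside $\Omega_i^h$. With $K_i^h$ in place of $K_i$, Algorithms 1 and 2 are the discrete methods of [12], and Proposition 1 holds with the same proof. We start from $p^{(0)}=0$ and let $k_h(\varepsilon)$ be the first $k$ with $J(p^{(k)})\le J_h^*+\varepsilon$.

*Remark 3* Let $\Omega_1^h$ consist of the first $\lfloor N/2\rfloor$ pixel layers in direction $x_1$, let $\Omega_2^h$ be the rest, and let $f$ and $\alpha$ be as in Lemma 1. The flux of $p^{(k)}$ through the interface is, up to sign, the integral of $\operatorname{div}p_1^{(k)}$ over the first layer of $\Omega_2^h$. By (4) its modulus is at most $\|f\|\sqrt{2kh}$. For small $h$ the flux of $p^*$ has modulus $\alpha$. Hence (5) gives $k_h(\alpha^2/16)\ge\alpha^2/(8\|f\|^2h)$ for small $h$.

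No choice of shape removes the dependence on $h$ entirely, even in three dimensions.

**Theorem 3** *Let $D$ be fixed, and consider pixel partitions along a sequence $h\to0$ with $\sup_h\max_i|\Omega_i^h|<1$. For each of the two algorithms there are $\alpha>0$, $e\in\mathcal E$ and $\varepsilon>0$ such that $k_h(\varepsilon)$ is unbounded for $f(x)=e\cdot x$.*

*Proof* Choose $\alpha<1/8$ with $|Q|>\sup_h\max_i|\Omega_i^h|$, and suppose that $k_h(\varepsilon)$ is bounded for every $e$ and $\varepsilon$. Given $e$ and $\varepsilon\in(0,1)$, let $p=\sum_ip_i$ be the iterate with index $k_h(\varepsilon)$. By (4) and (5), for small $h$,

$$\|\operatorname{div}p_i\|\le R,\qquad\int_Q|p-\alpha e|_1\,dx+\tfrac12\|\operatorname{div}p\|_{L^2(Q)}^2\le2\varepsilon,\tag{11}$$

with $R$ independent of $h$.

Let $\Gamma_h$ be the union of the pixels that meet $Q$ and either are not contained in $Q$ or have a backward neighbor $x-hn_m$ in another subdomain. We first show that $|\Gamma_h|\to0$. Take $e=(1,\dots,1)$ and a pixel $x\subset\Gamma_h\cap Q\cap\Omega_i^h$. All $d$ forward fluxes of $x$ belong to $p_i$, but at most $d-1$ of its backward fluxes do. Since the components of $p$ are affine on $x$,

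$$\alpha\le h\operatorname{div}p_i(x)+Ch^{-d}\int_x|p-\alpha e|_1.$$

Summation over these pixels gives $\alpha|\Gamma_h|\le hDR+C\varepsilon+Ch$. The set $\Gamma_h$ does not depend on $\varepsilon$, so $|\Gamma_h|\to0$.

Now let $e$ be arbitrary, and let $\chi_i^h$ be the indicator function of $\Omega_i^h$. On $Q\setminus\Gamma_h$ we have $p_i=\chi_i^hp$ and $\operatorname{div}p_i=\chi_i^h\operatorname{div}p$. In $Q$ we may therefore write

$$\alpha\,e\cdot\nabla\chi_i^h=\operatorname{div}(\alpha\chi_i^he-p_i)+1_{Q\setminus\Gamma_h}\chi_i^h\operatorname{div}p+1_{\Gamma_h}\operatorname{div}p_i.$$

By (11), the first two terms have $H^{-1}(Q)$-norm at most $C(\varepsilon+|\Gamma_h|)^{1/2}$. The third term is bounded in $L^2(Q)$ and supported on a set of vanishing measure. So it tends to zero weakly in $L^2(Q)$ and strongly in $H^{-1}(Q)$.

As $\varepsilon$ and $e$ are arbitrary, $\nabla\chi_i^h\to0$ in $H^{-1}(Q)$. Nečas' inequality [9, Ch. I, §2] states that $\|v-\bar v\|_{L^2(Q)}\le C\|\nabla v\|_{H^{-1}(Q)}$, where $\bar v$ is the mean of $v$ over $Q$. Hence the mean $m_i$ of $\chi_i^h$ satisfies $m_i(1-m_i)\to0$. Since $\sum_im_i=1$, we get $\max_i|\Omega_i^h\cap Q|\to|Q|$. This contradicts the choice of $\alpha$. ∎

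Theorem 3 cannot be strengthened to any rate of growth. Index the pixels by $(j_1,\dots,j_d)\in\{1,\dots,N\}^d$. For an integer $L\ge2$ with $L^2\le N$, put $s:=\lceil N/L^2\rceil$ and $j_0:=\lfloor N/2\rfloor$, and define $\rho\in\{1,\dots,L\}$ by $\rho\equiv j_2\pmod L$. The *sawtooth partition* is

$$\Omega_1^h:=\{j_1\le j_0+(\rho-1)s\},\qquad\Omega_2^h:=\{j_1>j_0+(\rho-1)s\}.$$

It differs from the partition of Remark 3 only in the layer $j_0<j_1\le j_0+(L-1)s$, whose width is at most $2/L$.

**Theorem 4** *For every $f\in L^2(\Omega)$, $\alpha>0$ and $\varepsilon>0$ there are $L_0$ and $C$ such that, for the sawtooth partition, both algorithms satisfy*

$$k_h(\varepsilon)\le CL^2\quad\text{for all }L\ge L_0\text{ and }N\ge L^2.$$

*In particular, for every function $\omega$ with $\omega(h)\to\infty$ as $h\to0$ there are sawtooth partitions, independent of the data, with $k_h(\varepsilon)=O(\omega(h))$ for all $f$, $\alpha$ and $\varepsilon$.*

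*Proof* In each group of $L$ rows we leave one row empty and shift the flux of the next row into it, one row after another. To make this precise, put $t_0:=1$, $t_L:=0$, and for $1\le l<L$ let $t_l(j)$ be the projection of $(j-j_0)/s-(l-1)$ onto $[0,1]$. On the infinite grid define

$$z_1:=\big(1-t_{\rho-1}(j_1)\big)n_1,\qquad z_2:=t_\rho(j_1)\,n_1-\big(t_\rho(j_1)-t_\rho(j_1-1)\big)n_2.$$

Then $z_i$ vanishes at the pixels of the other subdomain, $|z_i|\le1$, and

$$\operatorname{div}z_2=-\operatorname{div}z_1=\frac{t_{\rho-1}(j_1)-t_{\rho-1}(j_1-1)}h.$$

In each row this quantity equals $1/(sh)$ on at most $s$ pixels and vanishes elsewhere. Hence $\|\operatorname{div}z_i\|^2\le1/(sh)\le L^2$.

For $e\in\mathcal E$ let $z_i^e:=e^1z_i$ inside the layer, and $z_i^e:=e^1z_i+\chi_i^h(0,e^2,\dots,e^d)$ outside. The added field depends only on $j_1$ and has no first component, so it is divergence-free. Outside the layer $z_i$ is parallel to $n_1$, so $|z_i^e|\le1$. Moreover, $z_1^e+z_2^e=e$ except in the layer and in the rows with $\rho\in\{1,L\}$. This exceptional set has measure $O(1/L)$ in $\Omega$.

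By Lemma 4, fix $q=\sum_e\varphi_ee$ with $J(q)\le J^*+\varepsilon/4$. Put $q_i:=\sum_e\varphi_ez_i^e$, with $\varphi_e$ evaluated at the pixel centers. If $L_0$ is large, then $h\le L_0^{-2}$ is small and $q_i\in K_i^h$. The discrete product rule

$$\operatorname{div}(\varphi z)(x)=\varphi(x)\operatorname{div}z(x)+\sum_m\frac{\varphi(x)-\varphi(x-hn_m)}h\,z^m(x-hn_m)$$

gives

$$\|\operatorname{div}q_i\|\le CL,\qquad\|\operatorname{div}(q_1+q_2)-\operatorname{div}q\|\le C(L^{-1/2}+h),$$

where $C$ depends only on $d$ and the $\varphi_e$. After enlarging $L_0$ we have $J(q_1+q_2)\le J^*+\varepsilon/2\le J_h^*+\varepsilon/2$. Proposition 1 with $R\le CL$ now yields $k_h(\varepsilon)\le CL^2$.

For the last assertion take $L:=\lfloor\min\{\omega(h),N\}^{1/2}\rfloor$. ∎

For fixed data and tolerance, the choice $L=L_0$ gives an iteration count that is bounded independently of the resolution. This is consistent with Theorem 3, because $L_0$ depends on $\varepsilon$.
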